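\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\WW}{\mathbb W}
\newcommand{\xx}{\mathbf x}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Palm measures at infinity and Palm hierarchies in harmonic analysis on the infinite-dimensional unitary group and its Jack deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that passing to the reduced Palm measure at infinity commutes with ergodic decomposition, provided that the finite-dimensional projections have such Palm measures, with a common regularly varying normalization of negative index. This applies to invariant probability measures on infinite Hermitian matrices, to characters of $U(\infty)$, and to their analogues with any Jack parameter $\theta>0$. For the Hua--Pickrell measures with $\re s>-1/2$ and for the nondegenerate $zw$-measures we find the Palm measures of all orders. Each particle sent to infinity shifts the parameters by $\theta$. The convergence holds in total variation, and we determine the exponent of its rate.
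\end{abstract}

\section{Introduction}

Harmonic analysis on $U(\infty)$ comes in two forms. One decomposes either an invariant measure on infinite Hermitian matrices into ergodic measures, or a character of the group into extreme characters. In both cases the decomposing measure describes a random particle configuration together with some further parameters. The basic examples are the Hua--Pickrell measures, depending on a complex number $s$, and the $zw$-measures, depending on four numbers $z,z',w,w'$. Borodin and Olshanski \cite{BO1,BO2} showed that they lead to the determinantal processes with the confluent hypergeometric and the hypergeometric kernel. Both problems can be deformed by a Jack parameter $\theta>0$, which is half the Dyson index. The unitary group corresponds to $\theta=1$.

Bufetov \cite{Buf} proved that the reduced Palm measure at $\infty$ of the confluent hypergeometric process with parameter $s$ is the process with parameter $s+1$. We extend this theorem in two ways. Theorem~\ref{t:general} removes all assumptions of integrability. For an arbitrary invariant measure or character, and for every $\theta$, it reads the Palm measure at infinity off those of the finite-dimensional projections, when the latter exist and the tails vary regularly. Theorem~\ref{t:hier} treats the two basic families. It gives the Palm measures of all orders and the hierarchies
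\[
s\to s+\theta,\qquad (z,z')\to(z+\theta,z'+\theta),\qquad (w,w')\to(w+\theta,w'+\theta),
\]
with a rate of convergence in total variation. The last two shifts correspond to a particle at $+\infty$ and at $-\infty$.

The idea is easiest to see for matrices. A large particle adds a large random matrix of rank one to the $N\times N$ corner. One eigenvalue escapes, and the others approach the spectrum of a compression to a random hyperplane, that is, of a corner of size $N-1$. For general $\theta$, and for characters, we replace this picture by the averages of Jack polynomials computed by Okounkov and Olshanski \cite{OO1,OO2}. The two main technical steps are Proposition~\ref{p:detect}, which shows that the fourth projection detects every other way of going to infinity, and the moment bound of Proposition~\ref{p:bound}.

Palm hierarchies for the Bessel and the gamma kernel were found in \cite{BufB,BufO}. For general $\theta$, the step from $s=0$ to $s=\theta$ is the description of the Palm measure of $\mathrm{Sine}_\beta$ by Valk\'o and Vir\'ag \cite{VV}. The work closest to Theorem~\ref{t:hier} is that of Assiotis and Najnudel \cite{AN2}, who express the correlation functions of $\mathrm{Sine}_\beta$ through the stochastic zeta function of Li and Valk\'o \cite{LV}; see also \cite{CMNN}. We share with \cite{Buf,AN2} the idea of absorbing removed particles into the weight of a finite ensemble. The estimates of \cite{AN2} concern circular ensembles with real nonnegative exponents, and our moment bound is proved differently. The comparison of Palm measures by multiplicative functionals goes back to \cite{BufQ}. The last step in the proof of Theorem~\ref{t:general} is a version of Breiman's lemma \cite{Br} and of its converse \cite{JMRS}.

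\section{Statement of the main results}

\subsection{Coherent systems}

Fix $\theta>0$ and $h\in\{0,1\}$. Let $\WW_N$ be the set of vectors $\lambda=(\lambda_1\ge\dots\ge\lambda_N)$, real if $h=0$ and integer if $h=1$; the set $\WW_0$ is a point. Put
\[
\ell_i=\lambda_i+h\theta(N-i),\qquad \|\lambda\|=\max_i|\lambda_i|.
\]
We write $P_\mu=P_\mu(\,\cdot\,;\theta)$ for the monic Jack polynomials, in the notation of \cite{OO2}, and $e_j$, $p_j$ for the elementary symmetric functions and the power sums.

Define Markov kernels $\Lambda^N_{N-1}$ from $\WW_N$ to $\WW_{N-1}$ as follows. For $h=0$, the measure $\Lambda^N_{N-1}(\lambda,\cdot)$ is the law of the zeros of $\sum_jd_j\prod_{k\ne j}(t-\lambda_k)$, where $(d_j)$ is a Dirichlet vector with all parameters $\theta$. For $h=1$, set $\Phi_\lambda=P_\lambda/P_\lambda(1^N)$ and expand
\[
\Phi_\lambda(t_1,\dots,t_{N-1},1)=\sum_\nu\Lambda^N_{N-1}(\lambda,\nu)\Phi_\nu(t_1,\dots,t_{N-1}).
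\]
Compositions of these kernels are denoted by $\Lambda^N_k$. Probability measures $M_N$ on $\WW_N$ form a \emph{coherent system} if $M_N\Lambda^N_{N-1}=M_{N-1}$. For $\theta=1$, coherent systems correspond to invariant probability measures on infinite Hermitian matrices if $h=0$, and to normalized characters of $U(\infty)$ if $h=1$.

\subsection{Decomposing measures}

Below, $\alpha^\pm$ and $\beta^\pm$ are nonincreasing nonnegative sequences. The nonzero numbers among $\alpha_i^+$ and $-\alpha_i^-$ are called \emph{particles}.

The space $\Omega_0$ consists of the points $\omega=(\alpha^\pm,\gamma_1,\delta)$ with $\gamma_1\in\mathbb R$ and $\gamma_2:=\delta-\sum_x x^2\ge0$, where $x$ runs over the particles. Set
\[
E_\omega(u)=e^{-\gamma_1u-\gamma_2u^2/2}\prod_x(1-xu)e^{xu}.
\]
The space $\Omega_1$ consists of the points $\omega=(\alpha^\pm,\beta^\pm,\delta^\pm)$ with $\beta_1^++\beta_1^-\le1$ and $\gamma^\pm:=\delta^\pm-\sum_i(\alpha_i^\pm+\beta_i^\pm)\ge0$. Set
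\[
E_\omega(u)=E^+(u)\,E^-\Bigl(\frac{-u}{1+\theta u}\Bigr),\qquad
E^\pm(u)=e^{-\gamma^\pm u}\prod_i\frac{1-\alpha_i^\pm u}{(1+\theta\beta_i^\pm u)^{1/\theta}}.
\]
The space $\Omega=\Omega_h$ carries the topology of coordinatewise convergence. The function $E_\omega$ is holomorphic for $\re u>-1/\theta$ and is continuous in $\omega$, locally uniformly in $u$. Symmetric functions are evaluated at $\omega$ by the rule
\[
E_\omega(u)=\sum_j e_j(\omega)(-u)^j=\exp\Bigl(-\sum_jp_j(\omega)u^j/j\Bigr).
\]

Define $\iota\colon\WW_N\to\Omega$ as follows. For $h=0$, the point $\iota(\lambda)$ is given by $E_{\iota(\lambda)}(u)=\prod(1-u\lambda_i/N)$. For $h=1$, let $\lambda^\pm$ be the Young diagrams formed by the positive and by the negative coordinates of $\lambda$. Then $\alpha^\pm,\beta^\pm,\delta^\pm$ are their row lengths, column lengths and sizes, divided by $N$.

We use the classification theorems of Assiotis--Najnudel \cite{AN1} for $h=0$ and of Okounkov--Olshanski \cite{OO2} for $h=1$, in the following form.
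\begin{enumerate}
\item Every $\omega$ is the limit of a sequence $\iota(\lambda(N))$, $\lambda(N)\in\WW_N$. Along every such sequence, $\Lambda^N_k(\lambda(N),\cdot)$ converges weakly to a probability measure $\Lambda_k(\omega,\cdot)$.
\item Every coherent system is $M_N=\PP\Lambda_N$ for a unique probability measure $\PP$ on $\Omega$, its \emph{decomposing measure}. For the Markov chain with marginals $M_N$ and transitions $\Lambda^N_{N-1}$, the points $\iota(\lambda(N))$ converge almost surely to a point with law $\PP$.
\item For $h=0$, the characteristic function of $\Lambda_1(\omega,\cdot)$ is $E_\omega(it/\theta)^{-\theta}$. For $h=1$ and $t_i$ on the unit circle near $1$,
\begin{equation}\label{gen}
\sum_\lambda\Lambda_k(\omega,\lambda)\Phi_\lambda(t_1,\dots,t_k)=\prod_{i=1}^kE_\omega\bigl((t_i-1)/\theta\bigr)^{-\theta}.
\end{equation}
\end{enumerate}
The \emph{reflection} $\lambda\mapsto(-\lambda_N,\dots,-\lambda_1)$ commutes with the kernels. On $\Omega$ it changes the signs of the particles and replaces $E_\omega(u)$ by $E_\omega(-u/(1+h\theta u))$.

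For $\omega\in\Omega_1$, let $\hat\omega\in\Omega_0$ have the same particles and
\[
\gamma_1=\delta^+-\delta^-,\qquad \delta=\sum_xx^2+\theta\sum_\pm\Bigl(\delta^\pm-\sum_i(\beta_i^\pm)^2\Bigr).
\]
For $\omega\in\Omega_0$ put $\hat\omega=\omega$. In both cases set $\|\omega\|=\max(|\gamma_1|,\sqrt\delta)$. One of $\beta_1^\pm$ is at most $1/2$, so
\begin{equation}\label{size}
\delta^++\delta^-\le|\gamma_1|+4\delta/\theta .
\end{equation}
The function $\|\omega\|$ is continuous, and the sets $\{\|\omega\|\le K\}$ are compact. We abbreviate $\br{\,\cdot\,}=1+\|\cdot\|$.

\subsection{Palm measures}

Let $\omega\oplus x$ be obtained from $\omega$ by inserting a particle $x$. For $h=0$ we also add $x$ to $\gamma_1$ and keep $\gamma_2$; for $h=1$ we keep $\beta^\pm$ and $\gamma^\pm$. Thus $E_{\omega\oplus x}(u)=(1-xu)E_\omega(u)$ for $x>0$. The inverse operation is $\ominus$, and $\omega\oplus0=\omega$.

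The correlation measure $\rho_m$ and the reduced Palm measures $\PP^\xx$, where $\xx=(x_1,\dots,x_m)$, are defined by
\[
\int\sum_\xx F(\xx,\omega\ominus x_1\ominus\dots\ominus x_m)\,\PP(d\omega)=\int\rho_m(d\xx)\int F(\xx,\omega)\,\PP^\xx(d\omega).
\]
The sum is over ordered $m$-tuples of different particles of $\omega$.

Let $\xi(\omega)$ be the particle of largest modulus. We take the positive one in case of a tie, and $0$ if there are no particles. Put $\omega^\circ=\omega\ominus\xi(\omega)$. Then
\begin{equation}\label{triangle}
|\xi(\omega)|\le\|\omega\|\le\|\omega^\circ\|+|\xi(\omega)|+\theta,\qquad\|\omega^\circ\|\le2\|\omega\|.
\end{equation}
The \emph{reduced Palm measure at $\pm\infty$} is the weak limit, as $R\to\infty$, of the law of $\omega^\circ$ given $\pm\xi(\omega)>R$. Conditioning on $|\xi(\omega)|>R$ gives the Palm measure at $\infty$ considered in \cite{Buf}. The same definitions apply on $\WW_N$, with $\xi(\lambda)$ the coordinate of largest modulus and $\lambda^\circ\in\WW_{N-1}$ the vector of the remaining coordinates.

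\begin{theorem}\label{t:general}
Let $\theta>0$ and $h\in\{0,1\}$. Let $(M_N)$ be any coherent system and $\PP$ its decomposing measure. Let $L>0$ be regularly varying at infinity with index $-\kappa<0$. The following conditions, in which $R\to\infty$, are equivalent.
\begin{itemize}
\item[(a)] For all $N\ge1$ and both signs, $L(R)^{-1}M_N(\pm\xi(\lambda)>R,\ \lambda^\circ\in\cdot\,)$ converges weakly to a finite measure $M^\pm_{N-1}$.
\item[(b)] For both signs, $L(R)^{-1}\PP(\pm\xi(\omega)>R,\ \omega^\circ\in\cdot\,)$ converges weakly to a finite measure $\QQ^\pm$, and $\PP(\|\omega^\circ\|>R)=o(L(R))$.
\end{itemize}
When they hold,
\[
M_{N-1}^\pm=\frac{\Gamma(N\theta+\kappa)}{\theta^\kappa\,\Gamma(N\theta)}\;\QQ^\pm\Lambda_{N-1}.
\]
In particular, if the limits for a given sign are nonzero, then the reduced Palm measures of $M_2,M_3,\dots$ at $\pm\infty$ form a coherent system. Its decomposing measure is the reduced Palm measure of $\PP$ at $\pm\infty$.
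\end{theorem}

\subsection{Hua--Pickrell measures and $zw$-measures}

Both families have a density
\[
M_N^\sigma(\lambda)=\frac1{Z_N(\sigma)}\prod_{i<j}V(\ell_i-\ell_j)\prod_iU_{N,\sigma}(\ell_i)
\]
with respect to the Lebesgue or the counting measure on $\WW_N$.

For $h=0$ the parameter is $\sigma=s\in\mathbb C$. It is \emph{admissible} if $\kappa:=2\re s+1>0$. Here $V(d)=d^{2\theta}$ and
\begin{gather*}
U_{N,\sigma}(\ell)=(1+\ell^2)^{-\re s-1-\theta(N-1)}e^{2\im s\arctan\ell},\\
Z_N(\sigma)=\prod_{j=0}^{N-1}\frac{2\pi\,2^{-\kappa-2j\theta}\,\Gamma(\theta+j\theta)\Gamma(\kappa+j\theta)}{\Gamma(\theta)\,|\Gamma(s+1+j\theta)|^2}.
\end{gather*}
The last formula is the Cauchy form of Selberg's integral. These measures are coherent, see \cite{Ner} and \cite[\S8]{AN1}.

For $h=1$ the parameter is $\sigma=(z,z',w,w')$. We call it \emph{admissible} if $\kappa:=z+z'+w+w'+1>0$ and the following nondegeneracy condition holds: $\Gamma(z+t)\Gamma(z'+t)$ and $\Gamma(w+t)\Gamma(w'+t)$ are finite and positive for all $t\in\mathbb Z+\theta\mathbb Z_{\ge0}$. For example, the condition holds if $z'=\bar z$ and $w'=\bar w$ are nonreal. With $a$ running over $z,z'$ and $b$ over $w,w'$,
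\begin{gather*}
V(d)=\frac{\Gamma(d+1)\Gamma(d+\theta)}{\Gamma(d)\Gamma(d+1-\theta)},\\
U_{N,\sigma}(\ell)^{-1}=\prod_a\Gamma(a+1+\theta(N-1)-\ell)\prod_b\Gamma(b+1+\ell),\\
Z_N(\sigma)=\prod_{j=0}^{N-1}\frac{\Gamma(\theta+j\theta)\Gamma(\kappa+j\theta)}{\Gamma(\theta)\prod_{a,b}\Gamma(a+b+1+j\theta)}.
\end{gather*}
The value of $Z_N$ and the coherence are due to Olshanski \cite{Ol}.

Let $\PP_\sigma$ be the decomposing measure. Define $s^\pm=s+\theta$ and
\[
(z,z',w,w')^+=(z+\theta,z'+\theta,w,w'),\qquad (z,z',w,w')^-=(z,z',w+\theta,w'+\theta).
\]
These shifts preserve admissibility and increase $\kappa$ by $2\theta$. Let $\sigma(\xx)$ be the result of applying to $\sigma$ the shifts given by the signs of $x_1,\dots,x_m$. The reflection takes $\PP_\sigma$ to $\PP_{\sigma^*}$, where $\sigma^*$ is $\bar s$ or $(w,w',z,z')$. For $x>0$ put
\[
W_\sigma(x)=\frac{\theta^\kappa\,\Gamma(\theta)}{Z_1(\sigma)\Gamma(\kappa+\theta)}\times
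\begin{cases}e^{\pi\im s}x^{-\kappa-1},&h=0,\\[3pt]
\dfrac{\sin\pi z\,\sin\pi z'}{\pi^2}\,\dfrac{(x+\theta)^{\theta-1-w-w'}}{x^{\theta+1+z+z'}},&h=1,\end{cases}
\]
and $W_\sigma(-x)=W_{\sigma^*}(x)$. Next, for $x>0$ put
\[
\Psi_\omega(x)=|E_\omega(1/x)|^{2\theta},\qquad\Psi_\omega(-x)=|E_\omega(-1/(x+h\theta))|^{2\theta}.
\]
Then $\Psi_{\omega\oplus y}(x)=\psi(x,y)\Psi_\omega(x)$, where $\psi(x,y)=|1-y/x|^{2\theta}$ if $xy>0$ and $\psi(x,y)=(1+|y|/(|x|+h\theta))^{2\theta}$ if $xy<0$. Finally, set
\begin{gather*}
W_\sigma(\xx)=\prod_iW_{\sigma(x_1,\dots,x_{i-1})}(x_i)\prod_{i<j}\psi(x_i,x_j),\\
\Psi_\omega(\xx)=\prod_i\Psi_\omega(x_i),\qquad G(\xx)=\int\Psi_\omega(\xx)\,\PP_{\sigma(\xx)}(d\omega).
\end{gather*}

\begin{theorem}\label{t:hier}
Let $\theta>0$, $h\in\{0,1\}$ and $m\ge1$, and let $\sigma$ be admissible.

\textup{(i)} The $m$-th correlation measure of $\PP_\sigma$ is locally finite on $(\mathbb R\setminus\{0\})^m$ and has density $W_\sigma(\xx)G(\xx)$. For almost all $\xx$,
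\begin{equation}\label{palm}
\PP_\sigma^\xx(d\omega)=G(\xx)^{-1}\Psi_\omega(\xx)\,\PP_{\sigma(\xx)}(d\omega).
\end{equation}

\textup{(ii)} Fix the signs of the $x_i$, and put $\varepsilon=\max_i|x_i|^{-1}$ and $\kappa_m=\kappa+2m\theta$. As $\varepsilon\to0$ we have $G(\xx)\to1$, so that \eqref{palm} defines $\PP_\sigma^\xx$ whenever $\varepsilon$ is small. For some $c>0$ and every $\tau\in(0,1]$ with $\tau<\kappa_m$, for small $\varepsilon$,
\[
c\,\varepsilon^{\kappa_m}\le\|\PP^\xx_\sigma-\PP_{\sigma(\xx)}\|_{\mathrm{var}}\le C_\tau\varepsilon^\tau .
\]
If $\kappa_m>1$, then
\[
\|\PP^\xx_\sigma-\PP_{\sigma(\xx)}\|_{\mathrm{var}}=2\theta\,\Bigl|\sum_ix_i^{-1}\Bigr|\;\EE|p_1-\EE p_1|+o(\varepsilon),
\]
where $\EE$ refers to $\PP_{\sigma(\xx)}$ and $0<\EE|p_1-\EE p_1|<\infty$.
\end{theorem}

Here $\|\cdot\|_{\mathrm{var}}$ is the $L^1$ norm of the density. The exponent of the rate is therefore $\min(1,\kappa_m)$. In the next statement $\alpha_0^\pm=\infty$.

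\begin{corollary}
Let $\sigma$ be admissible and $m=m_++m_-\ge1$. As $R\to\infty$,
\[
\PP_\sigma(\alpha^+_{m_+}>R,\ \alpha^-_{m_-}>R)\sim CR^{-m\kappa-m(m-1)\theta},\qquad 0<C<\infty .
\]
Condition on this event and delete the $m_+$ rightmost and the $m_-$ leftmost particles. The resulting law converges in total variation to $\PP_{s+m\theta}$ if $h=0$, and to $\PP_{(z+m_+\theta,\,z'+m_+\theta,\,w+m_-\theta,\,w'+m_-\theta)}$ if $h=1$.
\end{corollary}

The main theorem of \cite{Buf} is contained in the case $h=0$, $\theta=1$.

\section{The proof of Theorem \ref{t:general}}

\subsection{Averages of Jack polynomials}

A \emph{symmetric polynomial on $\WW_N$} means a symmetric polynomial in $\ell_1,\dots,\ell_N$. For a partition $\mu$ with at most $N$ parts, put $P^0_\mu=P_\mu$ and let $P_\mu^1$ be the shifted Jack polynomial. The latter is the unique symmetric polynomial with leading homogeneous part $P_\mu$ that vanishes at all partitions $\lambda$ with $|\lambda|<|\mu|$ \cite[\S2]{OO2}.

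Write $\mu^\circ=(\mu_2,\mu_3,\dots)$. By the branching rules \cite[(2.3), (2.4)]{OO2}, the polynomial $P^h_\mu(\lambda)$ has degree $\mu_1$ in $\lambda_1$, with leading coefficient $P^h_{\mu^\circ}(\lambda_2,\dots,\lambda_N)$. Likewise, for $x>0$,
\begin{equation}\label{branch}
P_\mu(\eta\oplus x)=x^{\mu_1}P_{\mu^\circ}(\eta)+\sum_{j<\mu_1}x^jf_{\mu,j}(\eta),
\end{equation}
where $f_{\mu,j}$ is a symmetric function of degree $|\mu|-j$.

Let $\theta g_N$ be a standard gamma variable of shape $N\theta$, and put
\[
[N]_\mu=\prod_i\theta^{-\mu_i}\bigl((N-i+1)\theta\bigr)_{\mu_i}=\EE g_N^{\mu_1}\cdot[N-1]_{\mu^\circ},
\]
where $(t)_j=t(t+1)\cdots(t+j-1)$. The next proposition is essentially contained in \cite{OO1,OO2}.

\begin{proposition}\label{p:mom}
The measure $\Lambda_k(\omega,\cdot)$ has an exponential moment, and so is determined by the integrals of symmetric polynomials. If $\mu$ has at most $k$ parts, then
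\begin{equation}\label{mom}
\Lambda_kP^h_\mu(\omega)=[k]_\mu P_\mu(\omega).
\end{equation}
\end{proposition}

\begin{proof}
For $h=0$, the integral formula of \cite[\S6]{OO1} states that
\begin{equation}\label{finite}
\Lambda^N_kP_\mu=\frac{[k]_\mu}{[N]_\mu}P_\mu .
\end{equation}
For one-row $\mu$, it shows that $\Lambda^k_1(\lambda,\cdot)$ is the law of the Dirichlet mean $\sum d_i\lambda_i$. For $h=1$, the measure $\Lambda^k_1(\lambda,\cdot)$ gives each of $\lambda_1,\lambda_k$ mass at least $1/P_\lambda(1^k)$, and $P_\lambda(1^k)$ grows polynomially in $\lambda$. In both cases, then,
\[
\Lambda^k_1\bigl(\lambda,\{|y|\ge\|\lambda\|/2\}\bigr)\ge c\br\lambda^{-C}.
\]
The measure $\Lambda_1(\omega,\cdot)$ has an exponential moment, because its characteristic function is analytic at $0$. Hence $\Lambda_k(\omega,\cdot)$ has one too.

For $h=0$, let $\iota(\lambda(N))\to\omega$ in \eqref{finite}. All moments stay bounded and $[N]_\mu\sim N^{|\mu|}$, which gives \eqref{mom}. For $h=1$, the exponential moment allows us to compare the Taylor coefficients at $1^k$ in \eqref{gen}. The binomial formula and the Cauchy identity \cite[(2.6), (2.2)]{OO2} read
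\[
\Phi_\lambda(1+\theta u_1,\dots,1+\theta u_k)=\sum_\mu\frac{P^1_\mu(\lambda)}{[k]_\mu}Q_\mu(u),\qquad
\prod_iE_\omega(u_i)^{-\theta}=\sum_\mu P_\mu(\omega)Q_\mu(u),
\]
where $Q_\mu$ are the dual Jack polynomials. This gives \eqref{mom}.
\end{proof}

For $h=1$, expanding $\log E_\omega$ gives $p_1(\omega)=p_1(\hat\omega)$, $p_2(\omega)=p_2(\hat\omega)-\theta p_1(\hat\omega)$, and
\[
p_j(\omega)-p_j(\hat\omega)=O\Bigl(\delta^++\delta^-+\sum_i(\alpha_i^-)^{j-1}\Bigr),\qquad j\ge3 .
\]
By \eqref{size}, for both values of $h$ and all $j$,
\begin{equation}\label{shadow}
p_j(\omega)=p_j(\hat\omega)+O(\br\omega^{j-1}),\qquad|p_j(\hat\omega)|\le\|\omega\|^j.
\end{equation}
Together with \eqref{mom}, this gives, for even $p$,
\begin{equation}\label{upper}
\int\|\lambda\|^p\Lambda_N(\omega,d\lambda)\le C_{N,p}\br\omega^p.
\end{equation}

\subsection{One large particle}

For $\eta\in\Omega_0$, define $\eta/b$ by $E_{\eta/b}(u)=E_\eta(u/b)$. We say that $\eta_n\in\Omega$ \emph{converges to $\eta$ at scale $b_n$} in either of two situations:
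\begin{itemize}
\item $b_n=1$ and $\eta_n\to\eta$ in $\Omega$;
\item $b_n\to\infty$ and $\hat\eta_n/b_n\to\eta$ in $\Omega_0$.
\end{itemize}
In the second situation, $\Lambda_N(\eta,\cdot)$ denotes the kernel with $h=0$.

\begin{proposition}\label{p:large}
Let $\eta_n$ converge to $\eta$ at scale $b_n$.

\textup{(i)} Under $\Lambda_N(\eta_n,\cdot)$, the law of $\lambda/b_n$ converges to $\Lambda_N(\eta,\cdot)$, with all moments.

\textup{(ii)} Let $|x_n|/b_n\to\infty$. Under $\Lambda_N(\eta_n\oplus x_n,\cdot)$, the pair $(\xi(\lambda)/x_n,\lambda^\circ/b_n)$ converges in law to $(g_N,\nu)$, where $\nu$ is independent of $g_N$ and has law $\Lambda_{N-1}(\eta,\cdot)$.
\end{proposition}

\begin{proof}
By \eqref{shadow}, $p_j(\eta_n)/b_n^j\to p_j(\eta)$. Since $P^h_\mu$ has leading part $P_\mu$, assertion (i) follows from Proposition~\ref{p:mom} by the method of moments.

In (ii) we may assume, by reflection, that $x_n>0$. Let $H=e_{j_1}\cdots e_{j_d}$, a symmetric polynomial on $\WW_N$ of total degree $D=\sum j_i$. It has degree $d$ in $\ell_1$. Its leading coefficient is the symmetric polynomial $H^\flat=e_{j_1-1}\cdots e_{j_d-1}$ on $\WW_{N-1}$. The $P^h_\mu$ with $\mu_1\le d$ form a basis of the symmetric polynomials of degree at most $d$ in each variable. Therefore
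\[
H=\sum_{\mu_1\le d,\ |\mu|\le D}c_\mu P_\mu^h,\qquad H^\flat=\sum_{\mu_1=d}c_\mu P^h_{\mu^\circ}.
\]
Formulae \eqref{branch}, \eqref{mom} and \eqref{shadow} give
\[
\Lambda_NH(\eta_n\oplus x_n)=x_n^d\,\EE g_N^d\cdot\Lambda_{N-1}H^\flat(\eta_n)+O(x_n^{d-1}b_n^{D-d+1}).
\]
By (i), all joint moments of the variables $e_j(\ell)/(x_nb_n^{j-1})$, $1\le j\le N$, converge. Any subsequential limit $(Y_1,\dots,Y_N)$ of these variables satisfies
\begin{equation}\label{Y}
\EE\,Y_{j_1}\cdots Y_{j_d}=\EE g_N^d\cdot\Lambda_{N-1}H^\flat(\eta).
\end{equation}
In particular $Y_1$ has the law of $g_N$, so $Y_1>0$.

Along the subsequence, the polynomial $(b_n/x_n)\prod_i(t-\ell_i/b_n)$ converges in law to $-Y_1t^{N-1}+Y_2t^{N-2}-\cdots$. By continuity of roots, $\ell_1/x_n$ and $(\ell_2,\dots,\ell_N)/b_n$ converge jointly to $Y_1$ and to the ordered vector $\nu$ with $e_j(\nu)=Y_{j+1}/Y_1$. In particular, $\xi(\lambda)=\lambda_1$ with probability tending to $1$.

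It remains to find the law of $\nu$ given $Y_1$. Let $f$ be a symmetric polynomial in $N-1$ variables. For large $d$, the variable $Y_1^d(f(\nu)-\Lambda_{N-1}f(\eta))$ is a homogeneous polynomial in the $Y_j$, hence square integrable. By \eqref{Y}, it is orthogonal to all powers of $Y_1$. Polynomials are dense in $L^2$ of a gamma law, so $\EE(f(\nu)\mid Y_1)=\Lambda_{N-1}f(\eta)$. Proposition~\ref{p:mom} identifies the conditional law with $\Lambda_{N-1}(\eta,\cdot)$.
\end{proof}

\begin{proposition}\label{p:detect}
There is $c>0$ such that for all $\omega\in\Omega$,
\[
\Lambda_4\bigl(\omega,\{\br\lambda\ge c\br\omega,\ \br{\lambda^\circ}\ge c\br{\omega^\circ}\}\bigr)\ge c .
\]
\end{proposition}

\begin{proof}
Suppose that the inequality fails for $\omega_n$ with $c=1/n$. By \eqref{triangle}, $\|\omega_n\|\to\infty$. Put $x_n=\xi(\omega_n)$. After passing to a subsequence, $\omega_n^\circ$ converges to some $\eta$ at scale $b_n$, where either $b_n=1$, or $b_n=\|\omega_n^\circ\|\to\infty$ and $\|\eta\|=1$. We may also assume that $x_n/b_n\to x\in[-\infty,\infty]$.

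Let $x$ be infinite. By Proposition~\ref{p:large}(ii), $\br\lambda/\br{\omega_n}$ converges in law to $g_4>0$. If $b_n=1$, the inequality $\br{\lambda^\circ}\ge\br{\omega_n^\circ}/n$ is automatic for large $n$, and we have a contradiction. If $b_n\to\infty$, then $\lambda^\circ/b_n$ has limit law $\Lambda_3(\eta,\cdot)$, which must therefore be concentrated at $0$. By \eqref{mom}, $e_1(\eta)=e_2(\eta)=0$. This contradicts $\|\eta\|=1$.

Let $x$ be finite. Then $b_n\to\infty$, and $\omega_n$ converges at scale $b_n$ to $\zeta=\eta\oplus x\in\Omega_0$. Since $\|\lambda\|\ge\|\lambda^\circ\|$, Proposition~\ref{p:large}(i) forces $\lambda^\circ=0$ almost surely under $\Lambda_4(\zeta,\cdot)$. By \eqref{mom}, $e_2(\zeta)=e_3(\zeta)=e_4(\zeta)=0$, so that $p_j(\zeta)=p_1(\zeta)^j$ for $j\le4$.

The equality $p_4=p_2^2$ implies that $\zeta$ has $\gamma_2=0$ and at most one particle $y$; put $y=0$ if there is none. The equality $p_3=p_1^3$ then gives $\gamma_1=y$. No particle of $\eta$ exceeds $|x|$ in modulus, so $y=x$. Hence $\|\eta\|=0$, a contradiction.
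\end{proof}

\subsection{Passing to the limit}

We first show that each of (a) and (b) implies
\begin{equation}\label{tight}
\PP(\|\omega\|>R)=O(L(R)),\qquad\lim_{K\to\infty}\limsup_{R\to\infty}\frac{\PP(\|\omega\|>R,\ \|\omega^\circ\|>K)}{L(R)}=0 .
\end{equation}
For (b) this follows from \eqref{triangle}. For (a) it follows from the case $N=4$, because Proposition~\ref{p:detect} gives, for all $K\ge0$,
\[
c\,\PP(\br\omega>R,\ \br{\omega^\circ}\ge K)\le M_4(\br\lambda>cR,\ \br{\lambda^\circ}\ge cK).
\]
In turn, \eqref{tight} and \eqref{triangle} imply $\PP(\|\omega^\circ\|>R)=o(L(R))$.

From now on assume \eqref{tight}. We treat the sign $+$; the other is the same. Let $\Theta_R$ be $L(R)^{-1}$ times the law of $(\xi(\omega)/R,\omega^\circ)$, restricted to $(0,\infty)\times\Omega$. By \eqref{tight}, every sequence $R\to\infty$ has a subsequence along which $\Theta_R$ converges vaguely to a measure $\Theta(dy,d\eta)$, and no mass escapes to infinity from the sets $\{y\ge\epsilon\}$.

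We claim that along this subsequence, for $t>0$ and bounded continuous $f\ge0$,
\begin{equation}\label{mellin}
\frac1{L(R)}\int_{\xi(\lambda)>tR}f(\lambda^\circ)\,dM_N\longrightarrow\int\Pr(g_Ny>t)\,\Lambda_{N-1}f(\eta)\,\Theta(dy,d\eta).
\end{equation}
Write $M_N=\PP\Lambda_N$ and fix $\epsilon>0$. Apart from a set of measure $o(L(R))$, the region $|\xi(\omega)|\le2\epsilon R$ lies in $\{\|\omega\|\le4\epsilon R\}$. Take an even $p>\kappa$. By \eqref{upper}, \eqref{tight} and Karamata's theorem, the contribution of this region is at most
\[
o(1)+\frac{C}{(tR)^pL(R)}\int_{\|\omega\|\le4\epsilon R}\br\omega^p\,d\PP\le o(1)+C'\epsilon^{p-\kappa}.
\]
On the region $|\xi(\omega)|\ge\epsilon R$, $\|\omega^\circ\|\le K$, Proposition~\ref{p:large} and compactness give, uniformly,
\[
\int_{\xi(\lambda)>tR}f(\lambda^\circ)\Lambda_N(\omega,d\lambda)=\Pr\bigl(g_N\xi(\omega)/R>t\bigr)\,\Lambda_{N-1}f(\omega^\circ)+o(1).
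\]
The function $\Lambda_{N-1}f$ is continuous by Proposition~\ref{p:large}(i). Separate the two regions by a continuous cutoff in $|\xi(\omega)|/R$. Letting $R\to\infty$, then $K\to\infty$ with the help of \eqref{tight}, and then $\epsilon\to0$, we obtain \eqref{mellin}.

If (b) holds, then $\Theta=\kappa y^{-\kappa-1}dy\otimes\QQ^+$ for every subsequence. Formula \eqref{mellin} with $t=1$ gives (a), with $M^+_{N-1}=\EE g_N^\kappa\cdot\QQ^+\Lambda_{N-1}$. This is the stated constant.

If (a) holds, the limit in \eqref{mellin} equals $t^{-\kappa}M^+_{N-1}(f)$. Let $\Theta_f$ be the projection of $\Lambda_{N-1}f(\eta)\,\Theta(dy,d\eta)$ to the $y$-axis. The right side of \eqref{mellin} is the tail of the density
\[
\frac{\theta^{N\theta}t^{N\theta-1}}{\Gamma(N\theta)}\int y^{-N\theta}e^{-\theta t/y}\,\Theta_f(dy).
\]
By uniqueness for the Laplace transform, it determines $\Theta_f$. Hence
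\[
\Theta_f(dy)=\frac{M^+_{N-1}(f)}{\EE g_N^\kappa}\,\kappa y^{-\kappa-1}dy.
\]
So the images of the finite measure $t^\kappa\Theta((t,\infty)\times\cdot\,)$ under all the kernels $\Lambda_{N-1}$ depend neither on $t$ nor on the subsequence. By uniqueness of decomposing measures, neither does the measure itself; call it $\QQ^+$. Thus $\Theta=\kappa y^{-\kappa-1}dy\otimes\QQ^+$ for every subsequence. This measure does not charge $\{y=1\}$, and (b) follows. \qed

\section{The proof of Theorem \ref{t:hier}}

\subsection{Removing a particle}

Let $\#_x(\eta)$ be the number of particles of $\eta$ greater than $x$.

\begin{proposition}\label{p:campbell}
For admissible $\sigma$, $i\ge1$ and Borel $F\ge0$,
\begin{multline}\label{camp}
\int_{\alpha_i^+>0}F(\alpha_i^+,\omega\ominus\alpha_i^+)\,\PP_\sigma(d\omega)\\
=\int_0^\infty W_\sigma(x)\,dx\int_{\#_x(\eta)=i-1}F(x,\eta)\Psi_\eta(x)\,\PP_{\sigma^+}(d\eta).
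\end{multline}
\end{proposition}

\begin{proof}
Let $i=1$. Since $U_{N,\sigma}=U_{N-1,\sigma^+}$, for $\lambda=(a,\nu)$ with $a>0$ we have
\begin{equation}\label{factor}
M^\sigma_N(a,\nu)=A_N(a)B_N(a,\nu)M_{N-1}^{\sigma^+}(\nu).
\end{equation}
Here, with $\tilde a=a+h\theta(N-1)$,
\begin{align*}
A_N(a)&=\frac{Z_{N-1}(\sigma^+)}{Z_N(\sigma)}\,U_{N,\sigma}(\tilde a)\prod_{j=1}^{N-1}V(a+h\theta j),\\
B_N(a,\nu)&=\mathbf 1_{\nu_1\le a}\prod_{j=1}^{N-1}\frac{V(a-\nu_j+h\theta j)}{V(a+h\theta j)}.
\end{align*}
We claim that if $a/N\to x>0$ and $\iota(\nu)\to\eta$ along any sequence of values of $N$, then
\begin{equation}\label{AB}
NA_N(a)\to W_\sigma(x),\qquad B_N(a,\nu)\to\Psi_\eta(x)\mathbf 1_{\#_x(\eta)=0}.
\end{equation}

For both families, the product formula for $Z_N$ gives
\[
\frac{Z_{N-1}(\sigma^+)}{Z_N(\sigma)}=\frac{\Gamma(\theta)\,\Gamma(\kappa+N\theta)}{Z_1(\sigma)\Gamma(\kappa+\theta)\Gamma(N\theta)}\sim\frac{\Gamma(\theta)\,(N\theta)^\kappa}{Z_1(\sigma)\Gamma(\kappa+\theta)}.
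\]
For $h=0$, the claim follows from this and the continuity of $E_\eta$ in $\eta$. The indicator causes no discontinuity, since $\Psi_\eta$ vanishes at the particles of $\eta$.

For $h=1$, the product in $A_N$ telescopes. By Euler's reflection formula, the remaining factors of $A_N$ equal
\[
\frac{\sin\pi z\sin\pi z'}{\pi^2}\cdot\frac{\Gamma(a-z)\Gamma(a-z')}{\Gamma(a+1)\Gamma(a+\theta)}\cdot\frac{\Gamma(\tilde a+1)\Gamma(\tilde a+\theta)}{\Gamma(\tilde a+1+w)\Gamma(\tilde a+1+w')}.
\]
Stirling's formula gives the first limit. For the second, assume $\nu_1\le a$ and write $B_N$ as a product over boxes. The box $(j,k)$ of $\nu^+$ contributes $V(d)/V(d+1)$ with $d=a+\theta j-k$. The box $(j,k)$ of $\nu^-$ contributes $V(d+1)/V(d)$ with $d=a+\theta(N-j)+k-1$. As $d\to\infty$,
\[
V(d)\sim d^{2\theta},\qquad\log\bigl(V(d+1)/V(d)\bigr)=2\theta/d+O(d^{-2}).
\]
Hence the $j$-th row of $\nu^+$ contributes $(1-\alpha_j^+/x)^{2\theta}$ in the limit, also when $\alpha_j^+=x$. The $k$-th column contributes $(1+\theta\beta_k^+/x)^{-2}$, and any fixed box contributes $1$.

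The boxes outside the first $K$ rows and columns satisfy $j,k\le CN/K$. Their number divided by $N$ tends to $\gamma^+$ as $N\to\infty$ and then $K\to\infty$. So they contribute $e^{-2\theta\gamma^+/x}$. Altogether $\nu^+$ gives $E^+(1/x)^{2\theta}$. The same computation for $\nu^-$ gives $E^-(-1/(x+\theta))^{2\theta}$. This proves \eqref{AB}.

Let $F$ be continuous with compact support in $(0,\infty)\times\Omega$, and integrate $F(a/N,\iota(\nu))$ against \eqref{factor}. For $h=1$, write the sum over $a$ as an integral with $a=\lceil Nx\rceil$. Because \eqref{AB} holds along every convergent subsequence, $NA_NB_N$ is bounded on the support of $F$, uniformly for large $N$. Almost sure convergence of $\iota(\lambda(N))$ and dominated convergence give \eqref{camp} for such $F$. Both sides are Radon measures, so \eqref{camp} with $i=1$ holds for all $F$.

Now assume \eqref{camp} for some $i$ and all $\sigma$. In the left side for $i+1$, remove the largest particle $y$ by the case $i=1$. Then remove $x$ by the induction hypothesis for $\sigma^+$. The result is the integral over $0<x<y$ of
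\[
W_\sigma(y)W_{\sigma^+}(x)\psi(y,x)\int_{\#_x(\zeta)=i-1,\ \#_y(\zeta)=0}F(x,\zeta\oplus y)\Psi_\zeta(x)\Psi_\zeta(y)\,\PP_{\sigma^{++}}(d\zeta).
\]
On $(0,\infty)$ we have $W_{\sigma^+}(x)=\mathrm{const}\cdot x^{-2\theta}W_\sigma(x)$. Therefore
\[
W_\sigma(y)W_{\sigma^+}(x)\psi(y,x)=W_\sigma(x)W_{\sigma^+}(y)\psi(x,y).
\]
Since $\psi(x,y)\Psi_\zeta(x)=\Psi_{\zeta\oplus y}(x)$, we can put $y$ back by the case $i=1$ for $\sigma^+$. This gives the right side of \eqref{camp} for $i+1$.
\end{proof}

\subsection{A moment bound}

Put $S_r(\omega)=\max_{|u|\le r}|E_\omega(u)|$, so that $S_r\ge1$.

\begin{proposition}\label{p:bound}
If $\sigma$ is admissible and $0<q<\kappa$, then $\int S_r^q\,d\PP_\sigma<\infty$ for some $r>0$.
\end{proposition}

\begin{proof}
Let $D_k=\ell_1\cdots\ell_k=P^h_{1^k}$ on $\WW_k$. By \eqref{mom}, $\Lambda_kD_k(\omega)=k!\,e_k(\omega)$. For $q<1$, Jensen's inequality does not bound this mean by the $q$-th moment. We shall reverse the inequality at the index of the maximal Taylor term of $E_\omega$.

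\emph{Step 1: the $q$-th moment.} We show that
\begin{equation}\label{Dq}
\int|D_k|^q\,dM_k^\sigma\le C^k(k!)^q .
\end{equation}
For $h=0$ put $\tilde\sigma=s-q/2$. For $h=1$ obtain $\tilde\sigma$ by replacing $w,w'$ with $(w+w'-q)/2\pm i$. In both cases $\tilde\sigma$ is admissible, and
\[
|\ell|^q|U_{k,\sigma}(\ell)|\le C|U_{k,\tilde\sigma}(\ell)|,\qquad\ell\in\mathbb R,
\]
with $C$ independent of $k$. For $h=1$ this follows from Stirling's formula as $\ell\to+\infty$. As $\ell\to-\infty$ one also uses the reflection formula, in which the sines of the new parameters are bounded away from zero.

So the integral is at most $C^kZ_k(\tilde\sigma)/Z_k(\sigma)$. The $j$-th factor of this ratio is $O(1)$ for $h=0$ and $O((j+1)^q)$ for $h=1$. This proves \eqref{Dq}.

\emph{Step 2: the second moment given $\omega$.} We have
\begin{equation}\label{square}
D_k^2=\sum_{j=0}^kh^{k-j}\prod_{l=0}^{k-j-1}(1+l\theta)\;P^h_{2^j1^{k-j}} .
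\end{equation}
For $h=0$ this is $e_k^2=P_{2^k}$. For $h=1$ it follows from the identities
\[
\prod_i(t+\ell_i)=\sum_{j=0}^kP^1_{1^j}(\lambda)\prod_{l=0}^{k-j-1}(t+l\theta),\qquad D_k(\lambda)P^1_\mu(\lambda-1^k)=P^1_{\mu+1^k}(\lambda):
\]
take the first at $t=1$ and $\lambda-1^k$, and multiply by $D_k(\lambda)$. Both identities follow from the vanishing characterization of $P^1_\mu$. For the first, note that if $\lambda$ is a partition with $|\lambda|<j$, then the left side is divisible by $\prod_{l=0}^{k-j}(t+l\theta)$.

Let $2r<\min(1,1/\theta)$. The dual Cauchy identity \cite[VI.5, VI.10]{Mac} gives
\[
E_\omega(ru)E_\omega(rv)=\sum_{\mu_1\le2}(-r)^{|\mu|}P_\mu(\omega)P_{\mu^t}(u,v;1/\theta),
\]
where $\mu^t$ is the transposed partition. The polynomials on the right are orthogonal on $|u|=|v|=1$ for the weight $|u-v|^{2/\theta}$ times the normalized Haar measure. Their norms are at least $1$. Indeed, after setting $v=1$ they are monic in $u$, and a monic polynomial has geometric mean modulus at least $1$ on the unit circle. Bessel's inequality gives
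\[
|P_\mu(\omega)|\le2^{1/\theta}S_r^2\,r^{-|\mu|},\qquad\mu_1\le2.
\]
Since $[k]_{2^j1^{k-j}}=k!\prod_{l=k-j+1}^k(l+1/\theta)$, formulae \eqref{mom} and \eqref{square} yield
\begin{equation}\label{D2}
\Lambda_kD_k^2(\omega)\le C^k(k!)^2S_r^2\,r^{-2k},\qquad k\ge1,
\end{equation}
with $C$ depending only on $\theta$.

\emph{Step 3: the maximal term.} Let $T=\max_{k\ge0}|e_k(\omega)|(2r)^k$, so that $S_r\le2T$. Either $T=1$, or the maximum is attained at some $k\ge1$. In the second case put $B=|\Lambda_kD_k|=k!\,T(2r)^{-k}$. Then \eqref{D2} gives $\Lambda_kD_k^2\le C^kB^2$. For $q<1$, H\"older's inequality gives
\[
B^{2-q}\le\Lambda_k|D_k|^q\cdot(\Lambda_kD_k^2)^{1-q},
\]
whence $B^q\le C^k\Lambda_k|D_k|^q$. For $q\ge1$ the last bound follows from Jensen's inequality. In all cases, therefore,
\[
T^q\le1+\sum_{k\ge1}C^k(2r)^{qk}(k!)^{-q}\,\Lambda_k|D_k|^q(\omega),
\]
with $C$ independent of $r$ and $\omega$. By \eqref{Dq}, the right side is $\PP_\sigma$-integrable for small $r$.
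\end{proof}

\subsection{End of the proof}

Sum \eqref{camp} over $i$, use reflection for the negative particles, and iterate $m$ times. We obtain
\begin{multline}\label{campm}
\int\sum_\xx F(\xx,\omega\ominus x_1\ominus\dots\ominus x_m)\,\PP_\sigma(d\omega)\\
=\int W_\sigma(\xx)\,d\xx\int F(\xx,\omega)\Psi_\omega(\xx)\,\PP_{\sigma(\xx)}(d\omega).
\end{multline}
To check local finiteness, fix a small $t>0$. Take $u=it$ if $h=0$ and $u=(e^{it}-1)/\theta$ if $h=1$. Every factor of $E_\omega(u)$ has modulus at least $1$, and a particle with $|x|\ge b>0$ contributes at least $1+c_b$, where $c_b>0$. So there are at most $C_b\log S_r$ such particles. By Proposition~\ref{p:bound}, their number has all moments. This proves (i).

For (ii), put $q=\max(\tau,2m\theta)$, so that $q<\kappa_m$. By Proposition~\ref{p:bound} for $\sigma(\xx)$, the function $S_r^q$ is $\PP_{\sigma(\xx)}$-integrable for some $r$. If $|u|\le\varepsilon\le r$, the Schwarz lemma gives $|E_\omega(u)-1|\le t:=2S_r\varepsilon/r$. Hence $|\Psi_\omega(\xx)-1|$ is at most $Ct$ when $t\le1$, and at most $Ct^{2m\theta}$ when $t\ge1$. In both cases,
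\begin{equation}\label{dom}
|\Psi_\omega(\xx)-1|\le C\varepsilon^\tau S_r(\omega)^q .
\end{equation}
This gives $G(\xx)=1+O(\varepsilon^\tau)$ and the upper bound.

For the lower bound we may assume, by symmetry and reflection, that $x_1=1/\varepsilon$. Choose $K$ with $\PP_{\sigma(\xx)^+}(\|\eta\|\le K)>0$. Consider the set of points $\eta\oplus y$ with $\|\eta\|\le K$ and $(1-b)x_1<y<x_1$. By \eqref{camp} with $i=1$, its $\PP_{\sigma(\xx)}$-measure is at least $c\varepsilon^{\kappa_m}$ for small $\varepsilon$. On this set,
\[
\Psi_\omega(\xx)/G(\xx)\le(1+o(1))\,(2^{m-1}b)^{2\theta}\le1/2,
\]
provided $b$ is fixed small enough. The lower bound follows. The same sets show that $p_1$ is not almost surely constant, since $p_1(\eta\oplus y)=p_1(\eta)+y$.

If $\kappa_m>1$, take $\tau=1$. For each $\omega$,
\[
\Psi_\omega(\xx)=1-2\theta p_1(\omega)\sum_ix_i^{-1}+O(\varepsilon^2).
\]
By \eqref{dom}, the bound $|p_1|\le S_r/r$ and dominated convergence, the remainder is $o(\varepsilon)$ in $L^1$. Dividing by $G(\xx)$ gives the stated asymptotics. \qed

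\begin{proof}[Proof of the Corollary]
By \eqref{campm}, the particles are almost surely distinct. The deleted particles, listed in decreasing order, and the remaining point have joint law
\[
W_\sigma(\xx)\,\Psi_\omega(\xx)\,\chi(\xx,\omega)\,d\xx\,\PP_{\sigma(\xx)}(d\omega),\qquad|x_i|>R.
\]
Here $\chi$ is the indicator that each $x_i$ lies beyond all particles of $\omega$ of the same sign. It equals $1$ when $\|\omega\|\le R$. By \eqref{dom}, $\Psi_\omega(\xx)\chi\to1$ in $L^1(\PP_{\sigma(\xx)})$, uniformly in $\xx$. The definition of $W_\sigma$ gives, also uniformly,
\[
W_\sigma(\xx)\sim\mathrm{const}\cdot\prod_i|x_i|^{-\kappa-1}\prod_{i<j}|x_i^{-1}-x_j^{-1}|^{2\theta}.
\]
Integration in $\xx$ gives both assertions.
\end{proof}

\section{Concluding remarks: the hypergeometric kernel}

Let $h=1$ and $\theta=1$. Assign to $\omega$ the points $\pm(\frac12+\alpha_i^\pm)$ and $\pm(\frac12-\beta_i^\pm)$ that differ from $\pm\frac12$. By \cite{BO2}, this map takes $\PP_\sigma$ to the determinantal process with the hypergeometric kernel. It also commutes with the deletion of a particle. For admissible parameters, the Corollary therefore identifies the reduced Palm measure of this process at $+\infty$ with the process with parameters $(z+1,z'+1,w,w')$, and the one at $-\infty$ with the process with parameters $(z,z',w+1,w'+1)$. Thus the hypergeometric kernel carries a hierarchy with two independent shifts, whereas for the confluent kernel both ends of the line give the shift $s\to s+1$ of \cite{Buf}.

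\end{document}
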